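# A SHORT PROOF OF CONVERGENCE FOR ACCELERATED STOCHASTIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the convergence theorem of Delyon and Juditsky for the multidimensional Kesten algorithm. Under their stability, noise, and gain assumptions, the estimates converge with probability 1, and so does the frequency of sign changes. Convergence of the estimates is reduced, by two bounds on expected occupation times, to one application of the Robbins–Siegmund lemma. The law of the noise need only be weakly continuous at the solution, rather than continuous in total variation.

**Key words.** stochastic approximation, Kesten's rule, adaptive gain, almost sure convergence

**AMS subject classifications.** 62L20, 60G42

## 1. Introduction

Suppose that a vector field $\varphi:R^N\to R^N$ has a unique zero $x^*$, which is to be located from the noisy measurements

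$$y_t=\varphi(x_{t-1})+\xi_t. \tag{1}$$

The Robbins–Monro method [8] computes the estimates

$$x_t=x_{t-1}-\gamma_t y_t \tag{2}$$

with gains $\gamma_t$ fixed in advance. Such gains may become small while $x_t$ is still far from $x^*$. For $N=1$, Kesten [4] proposed to pass to the next gain only when two consecutive measurements differ in sign, and he proved almost sure convergence. Kushner and Gavin [5] built multidimensional methods out of one-dimensional procedures of this type.

Delyon and Juditsky [3] studied the direct analog in $R^N$, where a sign change means that $y_t^Ty_{t-1}<0$. Their main result [3, Thm. 1] states that, under a Lyapunov condition, stability of the noiseless recursion, and suitable conditions on the noise and the gains, $x_t\to x^*$ and the sign changes have an explicit limiting frequency. More general rules for updating the gain were treated by Plakhov and Cruz [7] on the line, and by Cruz [2] in $R^N$ with independent, identically distributed noise.

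The proofs in [3] and [2] follow a common plan. The process is shown to reach any neighborhood of $x^*$ with a small gain, the probability of leaving that neighborhood is estimated, and the argument is restarted at suitable stopping times.

The purpose of this paper is to prove both assertions of [3, Thm. 1] without these steps. We bound the expected time spent at each gain inside a bounded set, which can be done before anything is known about stability. A single supermartingale argument then gives stability and convergence together. The theorem and its proof are in §2. Section 3 contains an example that is covered here but not in [3]. The asymptotic normality results of [3] and the more general rules of [2] and [7] are not considered.

## 2. The multidimensional Kesten algorithm

The estimates are given by (1) and (2) with

$$\gamma_t=\gamma(s_t),\qquad s_{t+1}=s_t+J_t,\qquad J_t=I(y_t^Ty_{t-1}<0),\qquad t\ge1, \tag{3}$$

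where $\gamma(n)$ is a nonrandom sequence. The noise $(\xi_t)$ is adapted to a filtration $(\mathcal F_t)$. The initial vectors $x_0,y_0$ and the integer $s_1\ge1$ are arbitrary and $\mathcal F_0$ measurable. Thus $s_t$ and $\gamma_t$ are $\mathcal F_{t-1}$ measurable.

ASSUMPTION 1. Given $\mathcal F_{t-1}$, the vector $\xi_t$ has law $P_{x_{t-1}}$, where $P_x$ is a probability kernel with expectation $E_x$. For all $x$ and some matrix $S_M$, $E_x\xi=0$ and $E_x\xi\xi^T\le S_M$. Hyperplanes through the origin have $P_{x^*}$ measure zero, and

$$P_x\to P_{x^*}\quad\text{weakly as }x\to x^*, \tag{4}$$

$$\inf_{|x|<R}P_x(|\xi|\le\delta)>0\quad\text{for all }R,\delta>0. \tag{5}$$

ASSUMPTION 2. The field $\varphi$ is continuous. There is $\rho>0$ such that, for $0<\gamma\le\rho$, all orbits of the map

$$x\mapsto x-\gamma\varphi(x) \tag{6}$$

tend to $x^*$. There are a twice differentiable function $V\ge0$, a matrix $M>0$, and constants $\beta,\bar R>0$ such that $V(x^*)=0$, $\nabla^2V\le M$ everywhere, and

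$$\varphi(x)^T\nabla V(x)>0\quad\text{for }x\ne x^*, \tag{7}$$

$$\varphi(x)^T\nabla V(x)\ge\rho h(x)+\beta\quad\text{for }|x-x^*|\ge\bar R, \tag{8}$$

where $h(x)=\frac12\big(\varphi(x)^TM\varphi(x)+\operatorname{tr}(S_MM)\big)$.

ASSUMPTION 3. $0<\gamma(n)\le\rho$ for all $n$, $\sum_{n\ge1}\gamma(n)=\infty$, and $\Gamma=\sum_{n\ge1}\gamma^2(n)<\infty$.

*Comment.* These are Assumptions 1–3 of [3], except that (4) is required there in total variation, which is stronger. The sequence $\gamma(n)$ need not be monotone, and $y_t$ may vanish with positive probability.

Write $P^*=P_{x^*}\otimes P_{x^*}$.

THEOREM 1. *Under Assumptions* 1–3, *the algorithm* (1)–(3) *satisfies*

$$x_t\to x^*\quad a.s.,\qquad\qquad \frac{s_t}{t}\to P^*(\xi_1^T\xi_2<0)\quad a.s.$$

*Comment.* Four ideas used below come from [3]:

- the one-step Lyapunov inequality;
- the comparison of $\sum\gamma_t^2$ with $\Gamma$ through a lower bound on the probability of a sign change near $x^*$;
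- the use of (5) to follow the orbits of (6);
- conditioning twice to compute the frequency of sign changes.

The simplification has three sources. First, [3] bounds $\sum\gamma_t^2$ only until the process leaves a neighborhood of $x^*$, whereas Lemma 2 bounds it over all visits at once. This removes the exit estimate and the restarts. Second, Lemma 3 replaces the auxiliary Markov chain and the recurrence arguments of [3, Lemmas 1–3]. It adapts the familiar way of transferring finite expected occupation from one set to another in Markov chain theory (see [6, Chap. 8]). Third, the function $q$ of Lemma 1 serves for both assertions, so the second needs no further estimates.

*Proof of Theorem* 1. We take $x^*=0$. The limit of an orbit of the continuous map (6) is a fixed point, so $\varphi(0)=0$. The words "almost surely" are omitted in relations between random variables. Two classical martingale facts will be used.

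**(A)** (Robbins and Siegmund [9].) Let $U_t,b_t,c_t$ be nonnegative random variables, with $U_t$ measurable for $\mathcal F_t$ and $b_t,c_t$ measurable for $\mathcal F_{t-1}$. If $E(U_t|\mathcal F_{t-1})\le U_{t-1}+b_t-c_t$ and $\sum b_t<\infty$, then $U_t$ has a finite limit and $\sum c_t<\infty$.

**(B)** If $(u_t)$ is adapted and $0\le u_t\le1$, then the Cesàro means of $d_t=u_t-E(u_t|\mathcal F_{t-1})$ tend to zero. (Apply Kronecker's lemma to the $L^2$ bounded martingale $\sum d_t/t$.)

The plan is the following. Near zero, sign changes are likely (Lemma 1), so the squares of the gains used there are summable (Lemma 2). It follows that the gains used in the ball of radius $\bar R$ tend to zero (Lemma 3). These two facts make the upward drift of $V(x_t)$ summable, and (A) applies (Lemma 4). The frequency of sign changes is then obtained from (B).

Put $q(x,v)=P_x\big(v^T(\varphi(x)+\xi)<0\big)$, so that

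$$E(J_t|\mathcal F_{t-1})=q(x_{t-1},y_{t-1}). \tag{9}$$

LEMMA 1. (i) $\sup_v|q(x,v)-q(0,v)|\to0$ *as* $x\to0$.

(ii) *There are $r,\mu>0$ such that $q(x,v)\ge\mu$ whenever $|x|<r$ and $v\neq0$.*

*Proof.* Since $q(x,0)=0$ and $q(x,\lambda v)=q(x,v)$ for $\lambda>0$, it suffices to consider $v$ in the unit sphere $S$. Let $z_n\to0$ and $v_n\to v\in S$. By (4) and Slutsky's theorem [1], the law of $v_n^T(\varphi(z_n)+\xi)$ under $P_{z_n}$ converges weakly to that of $v^T\xi$ under $P_0$. The latter has no atom at zero, so $q(z_n,v_n)\to q(0,v)$. Thus $q$ is jointly continuous at every point of the compact set $\{0\}\times S$, which gives (i).

For $v\in S$, the variable $v^T\xi$ is centered and almost surely nonzero under $P_0$, so $q(0,v)>0$. Being continuous, $q(0,\cdot)$ has a positive minimum on $S$, and (ii) follows from (i). □

LEMMA 2. *Let $a_t=\gamma_t^2I(|x_{t-1}|<r)$. Then $\sum_tEa_t<\infty$.*

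*Proof.* The counter $s_t$ leaves each value at most once, so $\sum_t\gamma_t^2J_t\le\Gamma$. By (9) and Lemma 1(ii),

$$\mu\sum_tE\,a_tI(y_{t-1}\ne0)\le\sum_tE\,a_tJ_t\le\Gamma. \tag{10}$$

It remains to account for zero measurements. If $y_t=0$, then $x_t=x_{t-1}$ and $s_{t+1}=s_t$, so $a_{t+1}=a_t$. Also, Lemma 1(ii) gives $P(y_t=0|\mathcal F_{t-1})\le1-\mu$ on $\{|x_{t-1}|<r\}$. Hence

$$E\,a_{t+1}I(y_t=0)=E\,a_tI(y_t=0)\le(1-\mu)Ea_t. \tag{11}$$

By (10), (11), and $a_1\le\rho^2$, the finite sums $\Sigma_n=\sum_{t=1}^nEa_t$ satisfy $\Sigma_n\le\Gamma/\mu+\rho^2+(1-\mu)\Sigma_n$. They are therefore bounded. □

LEMMA 3. $\gamma_tI(|x_{t-1}|\le\bar R)\to0$ *almost surely.*

*Proof.* Fix $k\ge1$, put $F(x)=x-\gamma(k)\varphi(x)$, and define the measure

$$G(A)=\sum_{t\ge1}P(s_t=k,\ x_{t-1}\in A).$$

Let $W$ be the union of all open sets of finite $G$ measure. Lemma 2 and $\gamma(k)>0$ show that $0\in W$. We claim that

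$$F(z)\in W\quad\text{implies}\quad z\in W. \tag{12}$$

Take an open ball $B$ with center $F(z)$ and $G(B)<\infty$, and call its radius $2\delta$. Let $A$ be an open ball about $z$ on which $|F(x)-F(z)|<\delta$. By (5), $c=\inf_{x\in A}P_x(|\xi|\le\delta/\rho)>0$. If $s_t=k$, $x_{t-1}\in A$, and $|\xi_t|\le\delta/\rho$, then $x_t=F(x_{t-1})-\gamma(k)\xi_t\in B$. Consequently,

$$c\,G(A)\le\sum_tP(s_t=k,\ x_t\in B)\le G(B)+\sum_tP(s_t=k,\ s_{t+1}\ne k)\le G(B)+1,$$

because the counter leaves $k$ at most once. This proves (12).

Every orbit of $F$ tends to zero and so enters the open set $W$. Applying (12) backward along the orbit, we find that $W=R^N$. Hence $G$ is finite on compact sets. In particular, for each $k$ there are only finitely many $t$ with $s_t=k$ and $|x_{t-1}|\le\bar R$. The lemma follows because $\gamma(k)\to0$. □

LEMMA 4. $x_t\to0$ *almost surely.*

*Proof.* Let $K=\max_{|x|\le\bar R}h(x)$. Put $w(x)=\varphi(x)^T\nabla V(x)$ for $|x|\le\bar R$, and $w(x)=\beta$ otherwise. By (7) and continuity, $w\ge0$ and

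$$\inf_{|x|\ge\epsilon}w(x)>0\quad\text{for every }\epsilon>0. \tag{13}$$

For all $x$ and $0<\gamma\le\rho$, Taylor's formula, the moment conditions on $P_x$, and (8) give

$$\begin{aligned}0\le E_xV\big(x-\gamma(\varphi(x)+\xi)\big)&\le V(x)-\gamma\varphi(x)^T\nabla V(x)+\gamma^2h(x)\\&\le V(x)-\gamma w(x)+K\gamma^2I(|x|\le\bar R).\end{aligned} \tag{14}$$

Therefore $E(V(x_t)|\mathcal F_{t-1})\le V(x_{t-1})+b_t-c_t$, where

$$b_t=\gamma_t\Big(K\gamma_tI(|x_{t-1}|\le\bar R)-\tfrac12w(x_{t-1})\Big)^+,\qquad c_t=\tfrac12\gamma_tw(x_{t-1}).$$

If $|x_{t-1}|<r$, then $b_t\le Ka_t$. By Lemma 3 and (13), $b_t=0$ for all sufficiently large $t$ with $|x_{t-1}|\ge r$. Thus $\sum b_t<\infty$ by Lemma 2. By (A), $V(x_t)$ converges and $\sum\gamma_tw(x_{t-1})<\infty$.

The counter either is eventually constant or takes every integer value from $s_1$ on. In both cases $\sum\gamma_t=\infty$, so $\liminf w(x_t)=0$. By (13), a subsequence of $(x_t)$ tends to zero, and hence $\lim V(x_t)=V(0)=0$.

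Finally, (14) implies $w(x)\le V(x)/\gamma+K\gamma$. Thus $\limsup w(x_t)\le K\gamma$ for every $\gamma\in(0,\rho]$. So $w(x_t)\to0$, and $x_t\to0$ by (13). □

PROPOSITION 1. $s_t/t\to P^*(\xi_1^T\xi_2<0)$ *almost surely.*

*Proof.* Put $m(x)=\int q(x,v)P_0(dv)$, so that $m(0)=P^*(\xi_1^T\xi_2<0)$. Since $q(0,y)=\int I(v^Ty<0)P_0(dv)$, Fubini's theorem gives

$$E(q(0,y_t)|\mathcal F_{t-1})=m(x_{t-1}). \tag{15}$$

Now write

$$\begin{aligned}J_{t+1}-m(0)={}&\big[J_{t+1}-q(x_t,y_t)\big]+\big[q(0,y_t)-m(x_{t-1})\big]\\&+\big[q(x_t,y_t)-q(0,y_t)\big]+\big[m(x_{t-1})-m(0)\big].\end{aligned}$$

The Cesàro means of the first two brackets tend to zero by (9), (15), and (B). The last two brackets tend to zero by Lemmas 4 and 1(i). Since $s_t=s_1+\sum_{i=1}^{t-1}J_i$, we obtain $s_t/t\to m(0)$. □

Lemma 4 and Proposition 1 are the two assertions of Theorem 1. □

## 3. An example

Take $N=1$, $\varphi(x)=x$, and $\gamma(n)=1/n$. Let $P_x$ be the law of $\sigma(x)\eta$, where

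$$\sigma(x)=1+\min(|x|,1/2),\qquad P(\eta=2^{-j})=P(\eta=-2^{-j})=2^{-j-1},\quad j\ge1.$$

The variable $\eta$ is symmetric, never vanishes, and takes arbitrarily small values. The function $\sigma$ is continuous and bounded by $3/2$. Hence Assumption 1 holds with $S_M=1$. Assumptions 2 and 3 hold with $V(x)=x^2/2$, $M=\rho=\beta=1$, and $\bar R=2$. Theorem 1 gives $x_t\to0$ and $s_t/t\to1/2$ almost surely.

For $x\ne0$ we have $1<\sigma(x)<2$, so $P_x$ and $P_0$ are mutually singular. The total variation condition of [3] therefore fails in this example.
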